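# A SHORT ANALYSIS OF MAXIMUM-WEIGHT-BASIS PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the bounds of Boman, Chen, Hendrickson, and Toledo on Vaidya's maximum-weight-basis preconditioners. Let $A$ be an $n$-by-$n$ symmetric diagonally-dominant matrix with positive diagonal, whose graph has $m\ge1$ edges and maximum degree $d$. A maximum-weight basis yields a condition number of at most $4mn$. Augmenting it with a parameter $1\le t\le n$ yields $n+O(t^2)$ edges and a condition number of $O(d^3n^2/t^2)$.

The proof rests on one inequality, which is immediate for vectors with entries in $\{-1,0,1\}$ and extends to all vectors by threshold rounding. It requires no classification of the cycles of a signed graph and no integrality theorem. We also recover the $O(n^{1.75})$ work bound for bounded $d$ and fixed accuracy, and we show that the constant 4 is the best possible.

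## 1. Introduction

This paper simplifies the analysis of a family of preconditioners for symmetric diagonally-dominant matrices with positive diagonals. Such a matrix $A$ is a nonnegative diagonal matrix plus one rank-1 term $u_eu_e^T$ for each edge $e$ of its graph. A *maximum-weight-basis* (MWB) preconditioner retains only the terms of a heaviest basis among the vectors $u_e$. An *augmented* MWB preconditioner also divides the vertices into about $t$ parts and retains a heaviest basis on every part and every pair of parts.

Both constructions are due to Vaidya [15]. If no offdiagonal entry is positive, a basis is a spanning forest, and the preconditioner can be analyzed by routing each dropped edge along a path [4]. Gremban [10] reduced general diagonally-dominant systems to this case by doubling the dimension, but that leads to different preconditioners.

The general case was settled by Boman, Chen, Hendrickson, and Toledo [5]. For a graph with $n$ vertices, $m\ge1$ edges, and maximum degree $d$, they bound the condition number by $4mn$ for an MWB (their Theorem 6.2). For an augmented MWB they obtain $O(d^3n^2/t^2)$ with $n+O(t^2)$ edges (their Theorem 8.4). Their proof characterizes independent edge sets in terms of positive and negative cycles. It then expands an edge vector explicitly in each configuration of paths and cycles, finds that no coefficient exceeds 2 in magnitude, and invokes a support lemma from [6].

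The shortest alternative that we know for the first bound combines two results from optimization. Monteiro, O'Neal, and Tsuchiya [12] analyze MWB preconditioners for arbitrary vectors in terms of the expansion coefficients. The half-integrality of bidirected incidence matrices bounds these coefficients by 2; see [1, 11] and [9, Proposition 3.1 and Theorem 3.10]. This route moves the difficulty into the half-integrality theorem, whose usual proofs rely on the same cycle structure or on doubling and total unimodularity.

We prove both theorems of [5], for the same preconditioners and with the same constants, without computing any coefficients. Instead we compare the numbers $|u_e^Tx|$ for a test vector $x$. If $x$ has entries in $\{-1,0,1\}$, each of these numbers is 0, 1, or 2 times the weight of its edge, and a single basis exchange gives the comparison. Integration over thresholds then handles every $x$. A projection argument counts the edges added by augmentation, treating all types of parts and pairs at once.

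The rounding is not new. Trevisan [14] used it for the maximum-cut problem, and it underlies the Cheeger inequalities for signed graphs of Atay and Liu [2]. Our contribution is to use it in place of the structure theory of bases. The tree partitioning and the congestion count follow [4, 5, 7], and we include their proofs.

Section 2 recalls how condition numbers are bounded. Section 3 defines the preconditioners and bounds the smallest eigenvalue. Section 4 contains the rounding argument and the $4mn$ bound, and Section 5 treats augmentation, which completes the proof of the main results. Sections 6 and 7 are supplements that give the work bound and a worst-case example. Section 8 summarizes.

## 2. Background

This section fixes notation and reduces our task to a matrix inequality.

Throughout, $A=(a_{ij})$ is a real symmetric $n$-by-$n$ matrix with positive diagonal and $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$. It may be singular. Its graph has vertex set $V=\{1,\dots,n\}$ and edge set $E=\{\{i,j\}: i\ne j,\ a_{ij}\neq0\}$. We assume that $m=|E|\ge1$, and we denote the maximum degree by $d$. For $F\subseteq E$ and $W\subseteq V$, the set $F[W]$ consists of the edges of $F$ with both endpoints in $W$. We write $\langle i\rangle$ for the $i$th unit vector, and $X\preceq Y$ when $Y-X$ is positive semidefinite.

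**Definition 2.1.** An *eigenvalue* of the pencil $(A,M)$ is a number $\lambda$ for which $Ax=\lambda Mx$ has a solution with $Mx\ne0$. The *condition number* $\kappa(A,M)$ is the largest eigenvalue divided by the smallest.

If $M$ is positive semidefinite, every eigenvalue is a quotient $x^TAx/x^TMx$. Therefore
$$M\preceq A\preceq cM\quad\text{implies}\quad\kappa(A,M)\le c .$$

## 3. Edge Vectors and the Smallest Eigenvalue

We now write $A$ and its preconditioners as sums of rank-1 matrices, as in [5].

**Definition 3.1.** An edge $e=\{i,j\}$ with $i<j$ has *weight* $w_e=\sqrt{|a_{ij}|}$, *sign* $\sigma_e=-\operatorname{sign}(a_{ij})$, and *edge vector*
$$u_e=w_e\bigl(\langle i\rangle-\sigma_e\langle j\rangle\bigr).$$

Let $D$ be the diagonal matrix with the nonnegative entries $a_{ii}-\sum_{j\ne i}|a_{ij}|$. For $H\subseteq E$ put
$$M_H=D+\sum_{e\in H}u_eu_e^T .$$
Comparing entries shows that $M_E=A$. In general, $M_H$ is the result of dropping the entries of $A$ outside $H$ while preserving each row's excess of diagonal dominance. All the terms are positive semidefinite, so
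$$0\preceq M_H\preceq A. \tag{3.1}$$
This bounds the smallest eigenvalue from below by 1.

**Definition 3.2.** A *basis* of $F\subseteq E$ is a subset $B\subseteq F$ whose edge vectors form a basis of $\operatorname{span}\{u_e:e\in F\}$. It is an MWB of $F$ if no basis of $F$ has larger total weight. An *MWB preconditioner* is a matrix $M_B$ where $B$ is an MWB of $E$.

Maximality enters through the standard exchange property.

**Lemma 3.3.** *Let $B$ be an MWB of $F$ and let $e\in F$. Then $u_e$ is spanned by the vectors $u_f$ with $f\in B$ and $w_f\ge w_e$.*

*Proof.* If $u_f$ has a nonzero coefficient in the expansion of $u_e$ in the basis, then replacing $f$ by $e$ gives a basis of $F$. Hence $w_f\ge w_e$. □

## 4. Bounding the Largest Eigenvalue by Rounding

This section bounds each term of $A$ by the terms of an MWB.

For $\tau>0$, let $\varphi_\tau(\alpha)$ equal $\operatorname{sign}(\alpha)$ if $|\alpha|>\tau$, and 0 otherwise. Applying $\varphi_\tau$ to every entry of $x\in\mathbb R^n$ gives a vector $x^\tau\in\{-1,0,1\}^n$. The first lemma is the discrete coarea formula for a signed edge.

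**Lemma 4.1.** *For every edge $e$ and every $x\in\mathbb R^n$,*
$$|u_e^Tx|=\int_0^\infty|u_e^Tx^\tau|\,d\tau .$$

*Proof.* Since $x=\int_0^\infty x^\tau d\tau$, the identity holds without the absolute values. Let $e=\{i,j\}$ with $i<j$. Because $\varphi_\tau$ is odd,
$$u_e^Tx^\tau=w_e\bigl(\varphi_\tau(x_i)-\varphi_\tau(\sigma_ex_j)\bigr).$$
Because $\varphi_\tau$ is nondecreasing, this quantity is nonnegative for all $\tau$ if $x_i\ge\sigma_ex_j$, and nonpositive for all $\tau$ otherwise. □

The next lemma is the heart of the paper.

**Lemma 4.2.** *Let $B$ be an MWB of $F$ and let $e\in F$. Then*
$$|u_e^Tx|\le2\sum_{f\in B}|u_f^Tx|\qquad\text{for all }x\in\mathbb R^n, \tag{4.1}$$
*and consequently*
$$u_eu_e^T\preceq4|B|\sum_{f\in B}u_fu_f^T. \tag{4.2}$$

*Proof.* By Lemma 4.1, it suffices to prove (4.1) for $x\in\{-1,0,1\}^n$. For such $x$, every edge $g$ has $|u_g^Tx|\in\{0,w_g,2w_g\}$. We may assume that $u_e^Tx\ne0$. By Lemma 3.3, some $f\in B$ with $w_f\ge w_e$ has $u_f^Tx\ne0$. Then
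$$|u_e^Tx|\le2w_e\le2w_f\le2|u_f^Tx| ,$$
which proves (4.1). Squaring (4.1) and applying the Cauchy–Schwarz inequality gives (4.2). □

The first main result follows at once.

**Theorem 4.3.** *Every MWB preconditioner $M$ of $A$ satisfies $M\preceq A\preceq4mnM$. In particular, $\kappa(A,M)\le4mn$.*

*Proof.* The left inequality is (3.1). For the right one, sum (4.2) over the $m$ edges of $E$, and use $|B|\le n$ and $D\preceq4mnD$. □

The coefficient bound [5, Lemma 6.1] is a by-product. If $u_e=\sum_{f\in B}\beta_fu_f$, choose $x$ with $u_f^Tx=1$ and orthogonal to the other basis vectors. Then (4.1) reads $|\beta_f|\le2$.

## 5. Augmenting the Basis

We next apply Lemma 4.2 to small sets of vertices. Fix $1\le t\le n$ and let
$$k=(d+1)\frac nt+1 .$$
An *augmented MWB preconditioner* is any matrix produced by the following steps.

1. Choose an MWB $C$ of $E$, called the *core*.
2. Partition $V$ into at most $\lceil t\rceil$ parts with at most $k$ vertices each. Every part $U$ must be either *connected*, meaning that $(U,C[U])$ is a connected graph, or a *bundle*, meaning a union of components of $(V,C)$.
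3. For every set $W$ that is a part or a union of two parts, extend $C[W]$ to an MWB $B_W$ of $E[W]$.
4. Return $M_H$, where $H$ is the union of the sets $B_W$.

The construction in [5, Section 8] is of this form: its parts have at most $k$ vertices, and all but one have at least $n/t$.

We first check that the steps are possible. We use the greedy theorem for matroids [8, Section 17.4]: scanning an edge set in any order of nonincreasing weight, and keeping each edge whose vector is not spanned by those of its predecessors, produces an MWB.

**Lemma 5.1.** *Steps 2 and 3 can be carried out for every core $C$.*

*Proof.* Let $s=n/t$. In each component of $(V,C)$ with at least $s$ vertices, choose a rooted spanning tree. While at least $s$ vertices remain, take a deepest vertex whose remaining subtree has at least $s$ vertices, and detach that subtree as a part. It has at most $ds+1$ vertices. Fewer than $s$ vertices are left at the end. If there are any, they form a subtree adjacent to the last part, and we add them to it.

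Collect the smaller components into bundles, closing a bundle as soon as it has at least $s$ vertices. A bundle has fewer than $2s\le k$ vertices. Only the last bundle can have fewer than $s$ vertices, so there are at most $\lceil t\rceil$ parts in all.

For step 3, order $E$ by nonincreasing weight, placing core edges first among equals. By Lemma 3.3, the vector of each non-core edge is spanned by earlier core vectors. Since the core vectors are independent, none of them is spanned by its predecessors. The greedy scan of $E[W]$ in this order therefore keeps all of $C[W]$. □

A dimension count shows that step 3 adds few edges.

**Lemma 5.2.** *If $W$ consists of $q\in\{1,2\}$ parts, then $|B_W\setminus C|\le q$.*

*Proof.* Choose a vertex $r$ in each connected part of $W$. Let $L$ be the span of these vectors $\langle r\rangle$ and the edge vectors of $C[W]$. If $\langle i\rangle\in L$ and $\{i,j\}\in C[W]$, then $\langle j\rangle\in L$. Hence $L$ contains $\langle v\rangle$ for every vertex $v$ of a connected part of $W$.

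Let $P$ be the projection that sets the coordinates outside $W$ to zero. We claim that $Pu_f\in L$ for every $f\in C$. This is clear if $W$ contains both endpoints of $f$ or neither. If it contains exactly one endpoint $v$, then $Pu_f$ is a multiple of $\langle v\rangle$, and $v$ lies in a connected part because no core edge leaves a bundle.

The core spans all edge vectors, so $u_e=Pu_e\in L$ for every $e\in E[W]$. Thus $|B_W|\le\dim L\le|C[W]|+q$. □

We can now prove the second main result.

**Theorem 5.3.** *Every augmented MWB preconditioner $M=M_H$ of $A$ with parameter $1\le t\le n$ has $|H|\le n+\lceil t\rceil^2$ and satisfies $M\preceq A\preceq8dk^2M$. In particular,*
$$\kappa(A,M)\le8d\left(\frac{(d+1)n}{t}+1\right)^2=O\!\left(\frac{d^3n^2}{t^2}\right).$$

*Proof.* The core has at most $n$ edges. If there are $p$ parts, Lemma 5.2 gives $|H\setminus C|\le p+2\binom p2=p^2\le\lceil t\rceil^2$.

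For $e\in E$, let $W(e)$ be the union of the parts that contain its endpoints. Then $|B_{W(e)}|\le|W(e)|\le2k$. Fix $f\in H$ and a part $U$ containing an endpoint of $f$. If $f\in B_{W(e)}$, then $e$ has an endpoint in $U$, and there are at most $dk$ such edges $e$. Hence (4.2) gives
$$\sum_{e\in E}u_eu_e^T\;\preceq\;8k\sum_{e\in E}\ \sum_{f\in B_{W(e)}}u_fu_f^T\;\preceq\;8dk^2\sum_{f\in H}u_fu_f^T .$$
Adding $D\preceq8dk^2D$ and recalling (3.1) completes the proof. □

## 6. The Cost of Solving a Linear System

This section recovers the work bound of [5, Theorem 8.5], again without reference to cycles. The independence test below uses an ordinary union-find structure on Gremban's doubled vertex set [10], with one extra element.

**Lemma 6.1.** *The greedy scan of $E[W]$ can be performed in $O\bigl((|W|+|E[W]|)\log n\bigr)$ time.*

*Proof.* For $x\in\mathbb R^W$, set $x_0=0$ and $x_{-i}=-x_i$. For an edge $e=\{i,j\}$, the equation $u_e^Tx=0$ then says that $x_i=x_{\sigma_ej}$.

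Maintain a partition of the symbols $0$ and $\pm i$ ($i\in W$), starting from singletons. When $e$ is kept, merge the classes of $i$ and $\sigma_ej$, and merge those of $-i$ and $-\sigma_ej$. If $i$ and $-i$ now share a class, merge it with the class of 0. These updates preserve three properties:

- A vector $x$ is orthogonal to all kept vectors exactly when it is constant on each class.
- The negative of a class is a class.
- Only the class of 0 is its own negative.

By the last two properties, some $x$ that is constant on each class takes distinct values on distinct classes. Hence $u_e$ is spanned by the kept vectors exactly when $i$ and $\sigma_ej$ share a class. After sorting, each edge costs $O(1)$ union-find operations, each taking $O(\log n)$ time. □

We combine this with the standard convergence estimate [3]: if $M\preceq A\preceq cM$, then $O(\sqrt c)$ preconditioned conjugate-gradients iterations reduce the $A$-norm of the error by any fixed factor. When $A$ is singular, $M$ has the same null space, and the estimate applies modulo that space. The elimination order in the next proof is the customary one [4, 13].

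**Theorem 6.2.** *Suppose that $d$ is bounded and $1\le t\le n$. Constructing and factoring an augmented MWB preconditioner, and using it to reduce the $A$-norm error in a consistent system $Ax=b$ by a fixed factor, takes*
$$O(t^6+n^2/t+nt^3)$$
*operations in exact arithmetic. For $t=n^{1/4}$ this is $O(n^{1.75})$.*

*Proof.* Compute the core and all the $B_W$ by greedy scans in one common order, so that $C[W]\subseteq B_W$. There is one scan on $n$ vertices, and there are $O(t^2)$ scans on $O(n/t)$ vertices each. The partition takes one bottom-up pass over the trees. The construction therefore costs $O(nt\log n)$.

By independence, $|C[U]|\le|U|$ for every $U\subseteq V$. Thus every vertex set $U$ contains at most $|U|+\lceil t\rceil^2$ edges of $H$. Eliminate vertices of degree at most 2 as long as there are any. (A zero pivot of a positive semidefinite matrix has a zero row and is skipped.) Eliminating such a vertex $v$ takes $O(1)$ arithmetic operations and creates at most one fill edge. It also preserves the bound on edge counts: if $U$ contains the fill edge, then $U\cup\{v\}$ previously contained one more edge than $U$ does now.

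When $N$ vertices remain, all of degree at least 3, we have $3N/2\le N+\lceil t\rceil^2$, so $N=O(t^2)$. A dense factorization finishes in $O(t^6)$ operations, and the whole factor has $O(n+t^4)$ nonzeros.

By Theorem 5.3, $O(n/t)$ iterations suffice, and each costs $O(n+t^4)$. Their total cost $O(n^2/t+nt^3)$ absorbs the construction and the sparse eliminations, because $n^2/t+nt^3\ge2n^{3/2}t$. □

The implementation in [5] builds the augmented preconditioner in $O(n\log n)$ time. Our independent scans are slower, but they give the same total.

## 7. A Worst-Case Example

This section shows that the constant in Theorem 4.3 cannot be lowered.

Take $D=0$ and unit weights, so that every basis is an MWB. Start with a triangle of negative edges. Attach to one of its vertices $v_0$ a path $v_0,v_1,\dots,v_\ell$ of positive edges, and attach $r$ leaves to $v_\ell$ by positive edges. These $n=\ell+r+3$ edges form a set $B$. A vector orthogonal to their edge vectors vanishes on the triangle and hence everywhere, so these edge vectors form a basis of $\mathbb R^n$. Complete the graph by joining every two leaves with a negative edge, so that $m=n+\binom r2$.

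Let $x$ equal 0 on the triangle, $j$ at $v_j$, and $\ell$ on the leaves. Then
$$x^TM_Bx=\ell,\qquad x^TAx=\ell+4\ell^2(m-n).$$
The smallest eigenvalue is 1, since $(A-M_B)\langle v_0\rangle=0$. Therefore $\kappa(A,M_B)\ge1+4\ell(m-n)$. With $r=\lfloor n^{3/4}\rfloor$ and $n\to\infty$, this is $(4-o(1))mn$.

## 8. Conclusions

This paper has derived the condition-number bounds for MWB and augmented MWB preconditioners from the single inequality (4.1). Its proof needs only a basis exchange and the fact that threshold rounding is odd and monotone. Positive and negative offdiagonal entries are handled by the same argument.

The description of bases in [5] remains of independent interest, but it is not needed to bound the spectrum, to count the edges, or to construct the preconditioners.
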